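\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\re}{Re}
\newcommand{\DD}{\mathcal D}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\VV}{\mathcal V}
\newcommand{\KK}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\op}[1]{\lVert #1\rVert_{\rm op}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\newcommand{\hc}{\mathrm{h.c.}}
\newcommand{\Qd}{Q_{\rm det}}
\newcommand{\Qr}{Q_{\rm rand}}
\renewcommand{\O}{\mathcal O}

\title{Matching Lower and Upper Bounds for First-Order Methods\\ in Quantum Zero-Sum Games}
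\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimistic matrix multiplicative weights finds an $\eps$-Nash equilibrium of a quantum zero-sum game with $d$ qubits per player from $\O(d/\eps)$ gradient evaluations. Su, Vlatakis-Gkaragkounis and Xiong recently proved that the factor $1/\eps$ is necessary for the uniformly averaged output of this method. We determine the complexity of the problem itself. For $d\ge\log_2(1/\eps)$, the optimal deterministic algorithm uses
\[
\Theta\!\left(\frac{d}{\eps\log(1/\eps)}\right)
\]
gradient evaluations. The lower bound allows exact gradients, arbitrary queries and unlimited computation. The upper bound is attained by a new algorithm, which improves the $\O(d/\eps)$ guarantee by a factor of order $\log(1/\eps)$. We also prove that randomized algorithms need $\Omega(1/\eps)$ evaluations. Since classical matrix games can be solved with $\widetilde\O(\eps^{-2/3})$ evaluations, quantum games are polynomially harder than classical games of the same dimension.
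\end{abstract}

{\small\tableofcontents}

\section{Introduction}

In a quantum zero-sum game, each of two players prepares a state of $d$ qubits. A referee measures a bounded observable on the two registers, and one player pays the outcome to the other. The observable has $16^d$ entries, and the standard algorithms access it only through payoff gradients: they propose a pair of states and learn the payoff operator that each state induces for the opponent. This paper determines how many such evaluations are needed to reach an approximate equilibrium.

\subsection{Prior works and a motivating question}

The matrix multiplicative weights method of Jain and Watrous~\cite{JW09} reaches duality gap $\eps$ with $\O(d/\eps^2)$ evaluations. Building on mirror-prox~\cite{Nem04} and optimistic mirror descent~\cite{RS13}, Vasconcelos et al.~\cite{VVM25} reduced this to $\O(d/\eps)$ with optimistic matrix multiplicative weights updates (OMMWU). To our knowledge, this is the best previous bound for general games of large dimension. They conjectured that the factor $1/\eps$ is tight for their family of methods. Faster rates are known when a full-rank equilibrium exists, with constants that depend on the game~\cite{SVX25}.

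Our starting point is the work of Su, Vlatakis-Gkaragkounis and Xiong~\cite{SVX26}. They confirmed the conjecture for the uniform average that includes the initial state, and they gave games on which the last iterates of OMMWU and of optimistic gradient descent--ascent converge only polynomially. Their last-iterate examples rest on two features that classical games lack. A state can carry coherence of order $\sqrt r$ on a population of only $r$, and entropic updates turn the eigenvectors of a nearly pure state slowly. As they point out, their bounds concern specific dynamics and output rules. Indeed, their games have one qubit per player, and four evaluations reveal such a game completely.

The classical case shows that a bound for one method can be far from the complexity of the problem. Mirror-prox solves an $n\times n$ matrix game with $\O(\log n/\eps)$ matrix--vector products, and Hadiji et al.~\cite{HSEK23} asked for the true query complexity. Karmarkar, O'Carroll and Sidford lowered the upper bound to $\widetilde\O(\eps^{-8/9})$~\cite{KOS25} and then to $\widetilde\O(\eps^{-2/3})$~\cite{KOS26}. Up to logarithmic factors, this matches a deterministic lower bound of Kornowski and Shamir~\cite{KS24}; see Wu and Fang~\cite{WF26} for randomized lower bounds. For bilinear games on Euclidean balls, in contrast, the deterministic complexity is $\Theta(1/\eps)$~\cite{Nem92,OX21}, with no factor that grows with the dimension. Quantum state spaces contain both simplices and balls, which raises the following question.
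\begin{quote}
\emph{Over all algorithms, how many gradient evaluations does a quantum zero-sum game require, as a joint function of the accuracy and the number of qubits? Is the bound $\O(d/\eps)$ optimal?}
\end{quote}

\subsection{Our contributions}

Let $n$ be the dimension of each player's register, so that $n=2^d$ for $d$ qubits. Let $\Qd(n,\eps)$ and $\Qr(n,\eps)$ be the deterministic and randomized query complexities, defined in Section~\ref{sec:prelim}.

\begin{theorem}[Query complexity of quantum zero-sum games]\label{thm:main}
There are absolute constants $c,C,\eps_0>0$ such that, for all $0<\eps\le\eps_0$ and $n\ge1/\eps$,
\[
\frac{c\,\log n}{\eps\log(1/\eps)}\le\Qd(n,\eps)\le\frac{C\,\log n}{\eps\log(1/\eps)}
\qquad\text{and}\qquad
\Qr(n,\eps)\ge\frac c\eps .
\]
\end{theorem}

\paragraph{A $1/\eps$ barrier for every algorithm.}
No choice of regularizer, output rule or randomization removes the factor $1/\eps$ once each player has $\log_2(1/\eps)$ qubits (Theorem~\ref{thm:rand}). For $1/\eps\le n\le\eps^{-\O(1)}$, both complexities are therefore $\Theta(1/\eps)$. Diagonal observables of the same dimension are classical games and need only $\widetilde\O(\eps^{-2/3})$ queries~\cite{KOS26}.

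\paragraph{The costs of accuracy and dimension multiply.}
For deterministic algorithms, every additional $\O(\log(1/\eps))$ qubits force another $\Omega(1/\eps)$ queries (Theorem~\ref{thm:det}). This holds however large $d$ is compared with $1/\eps$. It excludes, for example, bounds of the form $\O(\sqrt d/\eps)$ and $\O(1/\eps+d/\eps^{0.99})$.

\paragraph{An optimal algorithm.}
We give a deterministic method that uses $\O(\log n/(\eps\log(1/\eps)))$ queries in every dimension (Theorem~\ref{thm:upper}). Hence the bound $\O(d/\eps)$ exceeds the optimum by a factor of exactly $\Theta(\log(1/\eps))$ in the range of Theorem~\ref{thm:main}.

\subsection{Our techniques}

\paragraph{Coherences form a Euclidean ball.}
The coherences between one basis vector and $m$ others fill a Euclidean ball. An observable that passes a single excitation between the players realizes any bilinear form on two such balls, with a norm comparable to the spectral norm of the form. Euclidean lower bounds therefore transfer to quantum games. For a randomized bound without logarithmic losses, we use a Gaussian skew-symmetric matrix. It has a kernel in odd dimension and none in even dimension, and a short sequence of queries barely detects the parity. The conditioning argument for adaptive Gaussian queries follows~\cite{SER18,BHSW20}.

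\paragraph{Exact cancellation lets hard games be stacked.}
We join many Euclidean chains in series, each on its own register. A chain is switched on only if all earlier registers hold their solution states. The difficulty is that the norms of the chains could add up, and normalizing the observable would then erase the gain. We add four auxiliary qubits to each register so that its chain annihilates the pair of solution states exactly. Different chains then act on orthogonal subspaces. A resisting oracle in the style of~\cite{Nem92,KS24} reveals one link per query, using the vertex rounding familiar from discrepancy theory~\cite{BF81}.

\paragraph{The part that cannot be learned is weak.}
Karmarkar, O'Carroll and Sidford~\cite{KOS25,KOS26} take long proximal steps using a learned model of the payoff matrix, and charge each failed step to an improvement of the model in a weighted Frobenius norm. We adopt this scheme. In a quantum game, that norm misses the interaction between coherences that join eigenvalues of very different sizes. We show that this interaction is weak: when the eigenvalue ratios exceed $R$, it is $\O(1/\log R)$ in the geometry of relative entropy. This is a quantitative form of the slow eigenvector motion in~\cite{SVX26}. All other interactions can be learned at a cost polynomial in $R$. Choosing $R=\eps^{-1/5}$ permits steps of length $\Theta(\log(1/\eps))$.

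\section{Preliminaries and Notations}\label{sec:prelim}

\subsection{States, games, and error measures}

Let $\DD_n$ be the set of $n\times n$ density matrices and let $\ZZ=\DD_n\times\DD_n$. We write $\norm\cdot_1$, $\norm\cdot_F$ and $\op\cdot$ for the trace, Frobenius and operator norms, and $X+\hc$ for $X+X^\dagger$. Logarithms are natural unless a base is shown. For pairs of Hermitian matrices, put
\[
\langle(X,Y),(X',Y')\rangle=\Tr[XX']+\Tr[YY'],\qquad
\norm{(X,Y)}^2=\norm X_1^2+\norm Y_1^2 .
\]

A \emph{game} is a Hermitian operator $U$ on $\mathbb C^n\otimes\mathbb C^n$ with $\op U\le1$, as in~\cite{VVM25,SVX26}. Alice chooses $\alpha$, Bob chooses $\beta$, and Alice pays $f(\alpha,\beta)=\Tr[U(\alpha\otimes\beta)]$. A pair is an \emph{$\eps$-Nash equilibrium} if its duality gap
\[
G(\alpha,\beta)=\max_{\beta'\in\DD_n}f(\alpha,\beta')-\min_{\alpha'\in\DD_n}f(\alpha',\beta)
\]
is at most $\eps$. Any Hermitian $V$ on $\mathbb C^n\otimes\mathbb C^n$ has a saddle-point operator
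\[
F_V(X,Y)=\big(\Tr_2[V(I\otimes Y)],\,-\Tr_1[V(X\otimes I)]\big),
\]
where $\Tr_1,\Tr_2$ are the partial traces. It is linear in $V$ and in $(X,Y)$, and
\begin{equation}\label{eq:pairing}
\langle F_V(X,Y),(X',Y')\rangle=\Tr[V(X'\otimes Y)]-\Tr[V(X\otimes Y')].
\end{equation}
This expression vanishes when the two pairs are equal. Its absolute value is at most $\op V\norm{(X,Y)}\norm{(X',Y')}$.

\subsection{First-order algorithms}

An algorithm knows $n$ and $\eps$ but not $U$. A \emph{query} submits any $\Psi\in\ZZ$ and receives $F_U(\Psi)$ exactly. Queries are adaptive, and computation between them is unrestricted. The output is any point of $\ZZ$.

We let $\Qd(n,\eps)$ be the least $q$ such that some deterministic algorithm finds an $\eps$-Nash equilibrium of every game with at most $q$ queries. We define $\Qr(n,\eps)$ in the same way for randomized algorithms that succeed with probability at least $2/3$ on every game. All algorithms are assumed measurable. Clearly $\Qr\le\Qd$. Also $\Qd\le n^2$, because $n^2$ states span the Hermitian matrices.

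\subsection{Entropic steps}

For $\sigma\succ0$, the relative entropy is $S(\rho\|\sigma)=\Tr[\rho(\log\rho-\log\sigma)]$. For pairs, $S$ is the sum over the two players. The quantum Pinsker inequality~\cite{Wat18} gives
\begin{equation}\label{eq:pinsker}
\norm{\Psi'-\Psi}^2\le2S(\Psi'\|\Psi).
\end{equation}
Given a positive definite pair $\Psi$ and a Hermitian pair $g$, let $\Prox_\Psi(g)$ be $\exp(\log\Psi-g)$, computed and normalized to unit trace in each component. If $\Psi'=\Prox_\Psi(g)$, then $g=\log\Psi-\log\Psi'$ up to multiples of the identity. Hence
\begin{equation}\label{eq:three}
\langle g,\Psi'-\Xi\rangle=S(\Xi\|\Psi)-S(\Xi\|\Psi')-S(\Psi'\|\Psi)\qquad(\Xi\in\ZZ).
\end{equation}
If also $\Psi''=\Prox_\Psi(\tilde g)$, the same observation and~\eqref{eq:pinsker} give
\begin{equation}\label{eq:stable}
\norm{\Psi'-\Psi''}^2\le S(\Psi'\|\Psi'')+S(\Psi''\|\Psi')=\langle\tilde g-g,\Psi'-\Psi''\rangle .
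\end{equation}

\section{A Lower Bound for Randomized Algorithms}\label{sec:rand}

\subsection{Game construction}

A \emph{skew Gaussian} matrix is a real skew-symmetric matrix with independent standard normal entries above the diagonal. Its law is invariant under orthogonal conjugation. Let $m\le n-1$ be odd and let $M$ be an $m\times m$ skew Gaussian matrix. Using the basis vectors $\ket0,\dots,\ket m$ of $\mathbb C^n$, define
\begin{equation}\label{eq:rand-game}
U_M=\frac1{7\sqrt m}\Big(\sum_{k,l=1}^mM_{kl}\,\kb0l\otimes\kb k0-\frac1{20}\kb01\otimes I\Big)+\hc
\end{equation}
The double sum maps $\ket l\otimes\ket0$ to $\sum_kM_{kl}\ket0\otimes\ket k$, so its norm is $\op M$. Thus $U_M$ is a game whenever $\op M\le3\sqrt m$.

Define the coherence vectors $x,y\in\mathbb C^m$ by $x_k=\langle k|\alpha|0\rangle$ and $y_k=\langle k|\beta|0\rangle$. The payoff is
\begin{equation}\label{eq:rand-payoff}
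f(\alpha,\beta)=\frac2{7\sqrt m}\re\Big(y^\dagger Mx-\frac{x_1}{20}\Big).
\end{equation}
For a unit vector $u\in\mathbb C^m$, the pure state $(\ket0+\sum_ku_k\ket k)/\sqrt2$ has coherence vector $u/2$.

\subsection{Proof of the lower bound}

Since $m$ is odd, $M$ has a kernel vector, and playing it gives Alice a negative loss against every $\beta$. The next lemma shows that a few queries are unlikely to produce any strategy with this property.

\begin{lemma}[The kernel stays hidden]\label{lem:parity}
Let $m$ be odd. Suppose that a deterministic procedure computes at most $m/100-2$ adaptive products $Mv$ with $v\in\mathbb R^m$, and outputs $x\in\mathbb R^m$. Then $\norm{Mx}_2\ge|x_1|/10$ with probability at least $0.84$.
\end{lemma}

\begin{proof}
Let $e$ be the first coordinate vector and let $k=\lfloor m/100\rfloor$. After adding queries and orthogonalizing, we may assume that the queries $v_1=e,v_2,\dots,v_k$ are orthonormal and that $x=\sum_j\lambda_jv_j$. Let $w_j$ be the answers. The event in the lemma is
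\begin{equation}\label{eq:event}
\Big\lVert\sum_j\lambda_jw_j\Big\rVert_2\ge\frac{|x_1|}{10},
\end{equation}
which depends only on the transcript.

\paragraph{Step 1: Describe the law of an answer.}
Conditionally on the past,
\begin{equation}\label{eq:conditional}
w_j=-\sum_{i<j}\langle w_i,v_j\rangle v_i+\zeta_j,
\end{equation}
where $\zeta_j$ is standard Gaussian on $\{v_1,\dots,v_j\}^\perp$. This follows by induction from orthogonal invariance: given the first $j$ answers, the compression of $M$ to $\{v_1,\dots,v_j\}^\perp$ is again skew Gaussian. The same holds in any dimension and for queries that use independent randomness.

Let $\KK$ be the span of $v_1,\dots,v_j,w_1,\dots,w_{j-1}$, and let $\nu=m-\dim\KK\ge m-2k$. By~\eqref{eq:conditional}, $w_j=p+ru$ with three conditionally independent ingredients: a vector $p\in\KK$, a uniform unit vector $u\in\KK^\perp$, and a length $r$ with $r^2\sim\chi^2_\nu$.

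\paragraph{Step 2: Simulate the answers in even dimension.}
Let $M'$ be skew Gaussian of dimension $m+1$. We answer the same procedure using $M'$. We maintain a linear isometry $\iota$ from the span of all vectors seen so far into $\mathbb R^{m+1}$, with $\iota e=e'$ a fixed unit vector.

On receiving $v_j$, extend $\iota$ to $\KK$ by a fixed rule. Write $M'\iota v_j=\iota p+ru'$, where $p\in\KK$, $r\ge0$, and $u'$ is a unit vector orthogonal to $\iota\KK$. Draw a uniform unit vector $u\in\KK^\perp$, answer $w_j=p+ru$, and set $\iota u=u'$. Then $\iota w_j=M'\iota v_j$ for all $j$.

By Step~1 applied to $M'$, the conditional law of $(p,u,r)$ is the same as before, except that $r^2\sim\chi^2_{\nu+1}$. With $\psi$ the digamma function, the two Kullback--Leibler divergences between $\chi^2_\nu$ and $\chi^2_{\nu+1}$ add up to
\[
\tfrac12\big(\psi(\tfrac{\nu+1}2)-\psi(\tfrac\nu2)\big)\le\tfrac12\big(\psi(\tfrac\nu2+1)-\psi(\tfrac\nu2)\big)=\frac1\nu .
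\]
By the chain rule, the divergence between the true and simulated transcripts is at most $k/(m-2k)\le1/98$. Their total variation distance is therefore at most $1/14$.

\paragraph{Step 3: Bound the simulated output.}
The compression of $M'$ to $(e')^\perp$ has odd dimension. Choose a unit vector $z$ in its kernel, as a function of that compression. Then $M'z=\xi e'$, where $\xi=\langle e',M'z\rangle$ is standard normal. In the simulation,
\[
\Big\lVert\sum_j\lambda_jw_j\Big\rVert_2=\norm{M'\iota x}_2\ge|\langle z,M'\iota x\rangle|=|\xi|\,|\langle e',\iota x\rangle|=|\xi|\,|x_1| .
\]
So~\eqref{eq:event} has probability at least $\Pr(|\xi|\ge0.1)\ge0.92$ in the simulation. Its true probability is at least $0.92-1/14>0.84$.
\end{proof}

\begin{theorem}[Randomized lower bound]\label{thm:rand}
There are absolute constants $c,\eps_0>0$ such that $\Qr(n,\eps)\ge c/\eps$ whenever $0<\eps\le\eps_0$ and $n\ge1/\eps$.
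\end{theorem}

\begin{proof}
Let $m$ be the largest odd integer smaller than $1/(1400\eps)$. Consider an algorithm with $q$ queries, where $4q\le m/100-2$, and run it on $U_M$. If $U_M$ is not a game, we still stop it after $q$ queries, with an arbitrary output if necessary.

By~\eqref{eq:rand-game} and $M^{\mathsf T}=-M$, a query can be answered from the products of $M$ with the real and imaginary parts of the two coherence vectors. Fix the random seed, let $(\alpha,\beta)$ be the output, and apply Lemma~\ref{lem:parity} to the real part of Alice's coherence vector $x$. With probability at least $0.84$, we have $\norm{Mx}_2\ge\norm{M\re x}_2\ge|\re x_1|/10$. In that case
\[
\max_{\beta'}f(\alpha,\beta')\ge\frac1{7\sqrt m}\Big(\norm{Mx}_2-\frac{\re x_1}{10}\Big)\ge0 .
\]
Let $u$ be a uniformly chosen unit vector of $\ker M$. The coherence vectors $\pm u/2$ show that $\min_{\alpha'}f(\alpha',\beta)\le-|u_1|/(140\sqrt m)$.

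By orthogonal invariance, $u$ is uniform on the sphere. For large $m$, it follows that $|u_1|\ge1/(10\sqrt m)$ with probability at least $0.9$. Moreover, $M$ has the law of $(X-X^{\mathsf T})/\sqrt2$ for a standard Gaussian matrix $X$, and $\op X/\sqrt m\to2$ in probability. Hence $\op M\le3\sqrt m$ with probability at least $0.99$ for large $m$.

With probability at least $0.73$, therefore, $U_M$ is a game and the output has gap at least $1/(1400m)>\eps$. Averaging over the seed gives one game on which the algorithm fails with probability more than $1/3$. Thus $\Qr(n,\eps)>(m/100-2)/4$.
\end{proof}

\section{A Lower Bound for Deterministic Algorithms}\label{sec:det}

The game of Section~\ref{sec:rand} uses only $\O(\log(1/\eps))$ qubits. We now build a game that turns further qubits into further queries.

\subsection{Game construction}

For two sequences of matrices $a=(a_0,\dots,a_T)$ and $b=(b_0,\dots,b_T)$, define the Hermitian operator
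\begin{equation}\label{eq:chain}
H(a;b)=\sum_{t=1}^T\big(a_{t-1}^\dagger\otimes b_t-a_t^\dagger\otimes b_{t-1}\big)+\hc
\end{equation}
It is real-linear in each sequence. When the sequences agree, it is a sum of \emph{links}:
\[
H(a;a)=\sum_{t=1}^TJ(a_{t-1},a_t),\qquad
J(g,h)=g^\dagger\otimes h+g\otimes h^\dagger-h^\dagger\otimes g-h\otimes g^\dagger .
\]
With $x_t=\Tr[a_t\alpha]$ and $y_t=\Tr[a_t\beta]$, we have
\begin{equation}\label{eq:chain-payoff}
\Tr[H(a;a)(\alpha\otimes\beta)]=2\re\sum_{t=1}^T(\bar x_{t-1}y_t-\bar x_ty_{t-1}).
\end{equation}

Fix integers $N,L\ge1$, and set $\kappa=1/(2\sqrt N)$ and $T=L(N+4)$. A \emph{register} is the space $\mathcal R=\mathbb C^{N+1}\otimes(\mathbb C^2)^{\otimes4}$. Its first factor has basis $\ket0,\dots,\ket N$, and $Z_i$ is the Pauli matrix $\operatorname{diag}(1,-1)$ on its $i$-th qubit. The \emph{solution state} of a register is
\[
\varphi=\frac1{\sqrt2}\Big(\ket0+\frac1{\sqrt N}\sum_{k=1}^N\ket k\Big)\otimes\ket{0000},\qquad P=\varphi\varphi^\dagger .
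\]
Omitting identity factors, define $N+4$ operators of norm at most one on $\mathcal R$:
\begin{equation}\label{eq:level}
(g_1,\dots,g_{N+4})=\big(\kappa Z_1,\ \ 2\kappa\kb00Z_2,\ \ \kb01,\dots,\kb0N,\ \ 2\kappa\kb00Z_3,\ \ \kappa Z_4\big).
\end{equation}
The \emph{template} is the sequence $e=(e_0,\dots,e_T)$ on $\mathcal R^{\otimes L}$ given by $e_0=\kappa I$ and
\begin{equation}\label{eq:template}
e_{(j-1)(N+4)+k}=P^{\otimes(j-1)}\otimes g_k\otimes I^{\otimes(L-j)}\qquad(1\le j\le L,\ 1\le k\le N+4).
\end{equation}
We call $j$ the \emph{level} of this operator. The truncation $e^{\le s}$ replaces $e_t$ by zero for all $t>s$. The hard game will be $H(a;a)/45$, where $a$ is a direct sum of disguised copies of the template.

\subsection{Why the construction delays every algorithm}

Suppose that Bob has a state with $y_t=\kappa$ for all $t$. Against it, the sum~\eqref{eq:chain-payoff} telescopes to $2\kappa(\kappa-\re x_T)$. Alice thus loses an amount of order $1/N$ until her state correlates with the last operator, however long the chain is. Each operator is linked only to its neighbors, so an adversary can reveal the chain one operator at a time. We need three properties: such a state exists, each operator can be disguised without altering the earlier ones, and the norm of the chain does not grow with $L$.

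\begin{lemma}[One level]\label{lem:level}
The operators~\eqref{eq:level} have the following properties.
\begin{enumerate}
\item For every $k$, $\varphi^\dagger g_k\varphi=\kappa$.
\item For every $k$, some unitary on $\mathcal R$ anticommutes with $g_k$ and commutes with all other $g_l$.
\item The sums $\Gamma_s=\sum_{k=2}^sJ(g_{k-1},g_k)$ satisfy $\op{\Gamma_s}\le20$, and $\Gamma_{N+4}(\varphi\otimes\varphi)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w=\sqrt2\,\kappa\,\ket0\otimes\ket{0000}$. Direct calculation gives
\begin{equation}\label{eq:action}
g_1\varphi=g_{N+4}\varphi=\kappa\varphi,\qquad g_k\varphi=w\quad(2\le k\le N+3).
\end{equation}
Since $\varphi^\dagger w=\kappa$, the first claim follows. For the second, use the bit flip on qubit $i$ for the operator containing $Z_i$, and the reflection $I-2\kb kk$ for $\kb0k$.

Consider the links among $\kb01,\dots,\kb0N$. A sum of terms $\kb k0\otimes\kb0{k+1}$ over distinct $k$ is a partial isometry, and the same holds for the other three kinds of terms in $J$. These links therefore contribute norm at most $4$ to $\Gamma_s$. There are at most four other links, each of norm at most $4$. Hence $\op{\Gamma_s}\le20$.

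Finally, write $u\wedge v=u\otimes v-v\otimes u$. Then
\[
J(g,h)(\varphi\otimes\varphi)=g^\dagger\varphi\wedge h\varphi+g\varphi\wedge h^\dagger\varphi .
\]
For $3\le k\le N+3$, equation~\eqref{eq:action} shows that $J(g_{k-1},g_k)$ contributes $(g_{k-1}^\dagger\varphi-g_k^\dagger\varphi)\wedge w$. These terms add up to $(g_2^\dagger\varphi-g_{N+3}^\dagger\varphi)\wedge w$. This is zero because $g_2$ and $g_{N+3}$ are Hermitian and both map $\varphi$ to $w$. The first and last links contribute $2\kappa\,\varphi\wedge w$ and $2\kappa\,w\wedge\varphi$, which cancel.
\end{proof}

\begin{lemma}[All levels]\label{lem:template}
The template~\eqref{eq:template} has the following properties.
\begin{enumerate}
\item The vector $\Phi=\varphi^{\otimes L}$ satisfies $\Phi^\dagger e_t\Phi=\kappa$ for $0\le t\le T$.
\item For $1\le t\le T$, there is a unitary $W_t$ with $W_te_tW_t^\dagger=-e_t$ and $W_te_sW_t^\dagger=e_s$ for all $s<t$.
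\item For all $0\le s,s'\le T$, we have $\op{H(e^{\le s};e^{\le s'})}\le45$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim is immediate from Lemma~\ref{lem:level}. For the second, let $j$ be the level of $e_t$ and apply the unitary of Lemma~\ref{lem:level} to register $j$. Operators of earlier levels act as the identity on that register.

For the third claim, first let $s=s'$. On the two-player space, let $\Pi_j$ project onto the subspace in which the first $j$ registers of both players hold $\varphi$. Thus $I=\Pi_0\succeq\Pi_1\succeq\dots\succeq\Pi_L$. We divide the links $J(e_{t-1},e_t)$ with $t\le s$ into four groups.

\emph{Complete levels.} The links within level $j$ add up to the product of $\Pi_{j-1}$ with $\Gamma_{N+4}$ acting on the two $j$-th registers. This operator is Hermitian and annihilates the range of $\Pi_j$, so it is supported on the range of $\Pi_{j-1}-\Pi_j$. These ranges are mutually orthogonal. All complete levels together therefore have norm at most $20$.

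\emph{An incomplete level.} There is at most one, and its links contribute at most $20$.

\emph{Links between levels.} The link from level $j$ to level $j+1$ equals $2\kappa^2\,\Pi_{j-1}(E\otimes E'-E'\otimes E)$. Here $E=Z_4\otimes I$ and $E'=P\otimes Z_1$ act on one player's registers $j$ and $j+1$. Both fix $\varphi\otimes\varphi$, so the link is supported on the range of $\Pi_{j-1}-\Pi_{j+1}$. Its norm is at most $4\kappa^2\le1$. The supports are orthogonal for distinct $j$ of equal parity, so these links contribute at most $2$ in total.

\emph{The first link.} The norm of $J(e_0,e_1)$ is at most $4\kappa^2\le1$.

The total is at most $43$. If $s<s'$, then~\eqref{eq:chain} gives
\[
H(e^{\le s};e^{\le s'})=H(e^{\le s};e^{\le s})+(e_s^\dagger\otimes e_{s+1}+\hc),
\]
which has norm at most $45$. The case $s>s'$ is symmetric.
\end{proof}

\subsection{Proof of the lower bound}

\begin{proposition}[Resisting oracle]\label{prop:adversary}
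Let $n\ge3T^2(16(N+1))^L$. For every deterministic algorithm making fewer than $T$ queries, there is a game on which its output has gap at least $1/(45N)$.
\end{proposition}

\begin{proof}
Decompose $\mathbb C^n$ into $3T^2$ \emph{blocks}, each a copy of $\mathcal R^{\otimes L}$, and some leftover coordinates. We construct block-diagonal matrices $a_0=\kappa I,a_1,\dots,a_T$, where $a_1,\dots,a_T$ vanish on the leftover coordinates. The game is $U=H(a;a)/45$.

The construction has $T$ stages. At each stage the algorithm submits its next query or, if it has stopped, its output. In particular, it submits its output at stage $T$.

\paragraph{Step 1: Hide the next operator.}
Each block is live or retired, and all start live. A live block $i$ carries a unitary $O_i$, initially $I$. Before stage $t$, it satisfies the invariant
\[
a_s^{(i)}=O_ie_sO_i^\dagger\qquad(0\le s<t).
\]
At stage $t$, we set $a_t^{(i)}=0$ on retired blocks and $a_t^{(i)}=z_iO_ie_tO_i^\dagger$ on live blocks, with $z_i\in[-1,1]$. We require that
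\begin{equation}\label{eq:hide}
\Tr[a_t\rho]=0\quad\text{for each of the $2t$ states $\rho$ submitted at stages $1,\dots,t$.}
\end{equation}
These are at most $4t$ homogeneous real linear equations in $z$. Their solutions in the cube form a nonempty polytope, and we take $z$ to be a vertex. At most $4t$ coordinates of a vertex lie in $(-1,1)$. Otherwise a nonzero solution supported on those coordinates could be both added to and subtracted from $z$.

If $z_i=1$, keep $O_i$. If $z_i=-1$, replace $O_i$ by $O_iW_t$, which maintains the invariant by Lemma~\ref{lem:template}. If $|z_i|<1$, retire the block. At most $2T(T+1)<3T^2$ blocks ever retire, since $T\ge5$. Some block is therefore live at the end.

\paragraph{Step 2: Answer consistently.}
Let $(\alpha,\beta)$ be the query at stage $t$. Condition~\eqref{eq:hide} is imposed at this and every later stage. Whatever happens later, the coordinates of the query will satisfy $x_s=y_s=0$ for all $s\ge t$. By~\eqref{eq:chain}, Alice's gradient in the final game is then
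\[
\frac1{45}\sum_{s=1}^t\big(y_s\,a_{s-1}^\dagger-y_{s-1}\,a_s^\dagger\big)+\hc
\]
Bob's gradient has the analogous form. Both involve only $a_0,\dots,a_t$, so we can return them at stage $t$.

\paragraph{Step 3: Verify the normalization.}
On a block that stays live, the sequence $a^{(i)}$ is a unitary conjugate of $e$. On a block retired at stage $t$,
\[
a^{(i)}=\frac{1+z_i}2\,O_ie^{\le t}O_i^\dagger+\frac{1-z_i}2\,(O_iW_t)e^{\le t}(O_iW_t)^\dagger .
\]
A leftover coordinate carries $(\kappa,0,\dots,0)$, which is a direct summand of $e^{\le0}$. The operator $H(a;a)$ is the direct sum of the operators $H(a^{(i)};a^{(i')})$ over all pairs of blocks and leftover coordinates. By bilinearity, unitary invariance and Lemma~\ref{lem:template}, each summand has norm at most $45$. Hence $\op U\le1$.

\paragraph{Step 4: Evaluate the output.}
Let $i$ be a block that stays live, and let $\rho^*$ be the pure state $O_i\Phi$ in that block. Then $\Tr[a_t\rho^*]=\kappa$ for every $t$. The output $(\alpha,\beta)$ has $x_0=y_0=\kappa$ and, by~\eqref{eq:hide}, $x_T=y_T=0$. Telescoping~\eqref{eq:chain-payoff} gives
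\[
G(\alpha,\beta)\ge f(\alpha,\rho^*)-f(\rho^*,\beta)=\frac{2\kappa^2}{45}+\frac{2\kappa^2}{45}=\frac1{45N}.\qedhere
\]
\end{proof}

\begin{theorem}[Deterministic lower bound]\label{thm:det}
If $0<\eps\le1/46$ and $n\ge\eps^{-3}$, then
\[
\Qd(n,\eps)\ge\frac{\log n}{276\,\eps\log(1/\eps)} .
\]
\end{theorem}

\begin{proof}
Take $N=\lfloor1/(46\eps)\rfloor\ge1$ and $L=\lfloor\log n/(3\log(1/\eps))\rfloor\ge1$. Since $T\le(N+4)^L$ and $N+4\le5N$,
\[
3T^2(16(N+1))^L\le(48(N+4)^3)^L\le(6000N^3)^L\le\eps^{-3L}\le n .
\]
Also $1/(45N)>\eps$. Proposition~\ref{prop:adversary} gives $\Qd(n,\eps)\ge T\ge L/(46\eps)$, and $L\ge\log n/(6\log(1/\eps))$.
\end{proof}

\begin{remark}[Scope of the lower bounds]
Theorems~\ref{thm:rand} and~\ref{thm:det} assume nothing about how queries or outputs are formed. In particular, they cover every matrix mirror-prox method with every averaging rule. Unlike the examples of~\cite{SVX26}, the hard games depend on $\eps$. This is unavoidable for a bound against all algorithms, because a fixed game can be learned with $n^2$ queries.
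\end{remark}

\section{A Matching Upper Bound}\label{sec:upper}

\subsection{Algorithm construction}

Assume for now that $\eps\le e^{-80}$, and set
\begin{equation}\label{eq:params}
R=\eps^{-1/5},\qquad\eta=\frac{\log R}{16}=\frac{\log(1/\eps)}{80}\ge1,\qquad
\gamma=\frac1{288R^2\eta^2},\qquad\delta=\frac\gamma{24\eta}.
\end{equation}
We have not optimized the constants. The algorithm maintains the set $\VV$ of all games that agree with the answers received so far. This set is compact and convex, contains $U$, and can only shrink.

A positive definite pair $\Psi=(\alpha,\beta)$ defines a Euclidean norm on Hermitian operators by
\[
\norm V_\Psi^2=\Tr[V^2(\alpha\otimes\beta)].
\]
Since $0\preceq V^2\preceq\op V^2I$ and a difference of states is traceless,
\begin{equation}\label{eq:weight}
\big|\norm V_\Psi^2-\norm V_{\Psi'}^2\big|\le\tfrac12\op V^2\,\norm{\alpha\otimes\beta-\alpha'\otimes\beta'}_1\le\op V^2\,\norm{\Psi-\Psi'} .
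\end{equation}

Start from $\Psi_0=(I/n,I/n)$. In round $t=0,1,\dots$, query $\Psi_t$, and then repeat the following \emph{trial} until one is accepted.
\begin{enumerate}
\item Let the model $V$ be the minimizer of $\norm\cdot_{\Psi_t}$ over $\VV$.
\item For $h\in[0,\eta]$, let $\Theta(h)$ solve $\Theta=\Prox_{\Psi_t}(hF_V(\Theta))$. If $S(\Theta(\eta)\|\Psi_t)\le\delta^2$, take $h=\eta$. Otherwise take $h\in(0,\eta)$ with $S(\Theta(h)\|\Psi_t)=\delta^2$. Put $\Theta=\Theta(h)$.
\item Query $\Theta$. Put $\Theta^+=\Prox_{\Psi_t}(hF_U(\Theta))$ and $\Delta=S(\Theta\|\Psi_t)+S(\Theta^+\|\Theta)$.
\item Accept if
\begin{equation}\label{eq:test}
h\langle F_U(\Theta)-F_V(\Theta),\Theta-\Theta^+\rangle\le\Delta/2 .
\end{equation}
In that case, set $(h_t,\Theta_t,\Delta_t,\Psi_{t+1})=(h,\Theta,\Delta,\Theta^+)$.
\end{enumerate}
Stop as soon as $\sum_th_t\ge2\log n/\eps$, and output $\overline\Theta=\sum_th_t\Theta_t/\sum_th_t$.

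The second step uses no queries and is well defined. A solution $\Theta(h)$ exists by Brouwer's theorem. It is unique because, for two solutions, the right side of~\eqref{eq:stable} vanishes by~\eqref{eq:pairing}. Uniqueness and compactness make $\Theta(h)$ continuous in $h$. Since $\Theta(0)=\Psi_t$, the intermediate value theorem supplies $h$. All pairs that occur are positive definite.

\subsection{Why long steps are possible}

The usual analysis of mirror-prox bounds the interaction of two state changes by Pinsker's inequality, which allows only a constant step size. The next lemma gains a factor of order $\log R$. The price is a term in the weighted norm, which the algorithm can reduce by learning.

\begin{lemma}[Interaction inequality]\label{lem:interaction}
Let $\alpha,\alpha',\beta,\beta'\in\DD_n$ be positive definite and let $R\ge e$. There are states $\sigma$ on the segment $[\alpha,\alpha']$ and $\tau$ on the segment $[\beta,\beta']$ such that every Hermitian $D$ satisfies
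\[
\big|\Tr[D((\alpha'-\alpha)\otimes(\beta'-\beta))]\big|
\le\sqrt{S(\alpha'\|\alpha)\,S(\beta'\|\beta)}\left(\frac{4\op D}{\log R}+6R\,\norm D_{(\sigma,\tau)}\right).
\]
\end{lemma}

\begin{proof}
Put $X=\alpha'-\alpha$, $Y=\beta'-\beta$, $S_A=S(\alpha'\|\alpha)$ and $S_B=S(\beta'\|\beta)$.

\paragraph{Step 1: Write the entropy as a quadratic form.}
The function $s\mapsto S(\alpha+sX\|\alpha)$ and its first derivative vanish at $s=0$. By Taylor's theorem, its second derivative equals $2S_A$ at some $s\in(0,1)$. Let $\sigma=\alpha+sX$, and work in an eigenbasis of $\sigma$ with eigenvalues $\lambda_i$. The divided-difference formula for the derivative of the matrix logarithm~\cite[Chapter~V]{Bha97} gives
\begin{equation}\label{eq:bkm}
\sum_{i,j}\frac{|X_{ij}|^2}{\mu_{ij}}=2S_A,\qquad\mu_{ij}=\frac{\lambda_i-\lambda_j}{\log\lambda_i-\log\lambda_j},
\end{equation}
where $\mu_{ij}=\lambda_i$ if $\lambda_i=\lambda_j$.

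\paragraph{Step 2: Split the entries by eigenvalue ratio.}
Let $(K_0)_{ij}=X_{ij}/\sqrt{\lambda_i}$ when $1/R\le\lambda_i/\lambda_j\le R$, and let $(K_1)_{ij}=X_{ij}/\sqrt{\lambda_i}$ when $\lambda_i/\lambda_j>R$. All other entries of $K_0$ and $K_1$ are zero. Then $X=X_0+X_1$, where
\[
X_0=\sqrt\sigma K_0,\qquad X_1=\sqrt\sigma K_1+K_1^\dagger\sqrt\sigma
\]
are both Hermitian. On the entries of $K_0$, we have $\mu_{ij}\le\max\{\lambda_i,\lambda_j\}\le R\lambda_i$. On the entries of $K_1$, we have $\mu_{ij}\le\lambda_i/\log R$. By symmetry, the latter entries account for at most half of the sum~\eqref{eq:bkm}. Therefore
\begin{equation}\label{eq:split}
\norm{K_0}_F^2\le2RS_A,\qquad\norm{K_1}_F^2\le\frac{S_A}{\log R}.
\end{equation}
In the same way, we obtain $\tau$, matrices $K_0',K_1'$ and a splitting $Y=Y_0+Y_1$.

\paragraph{Step 3: Bound the four products.}
Since $\norm{\sqrt\sigma}_F=1$, we have $\norm{X_1}_1\le2\norm{K_1}_F$, and likewise for $Y_1$. Hence
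\[
|\Tr[D(X_1\otimes Y_1)]|\le\frac{4\op D\sqrt{S_AS_B}}{\log R}.
\]
Because $X_0$ and $Y_0$ are Hermitian, the remaining sum $X_0\otimes Y_0+X_1\otimes Y_0+X_0\otimes Y_1$ is the Hermitian part of $(\sqrt\sigma\otimes\sqrt\tau)K$, where
\[
K=K_0\otimes K_0'+2K_1\otimes K_0'+2K_0\otimes K_1' .
\]
By~\eqref{eq:split} and $R\ge e$, we have $\norm K_F\le(2R+4\sqrt{2R})\sqrt{S_AS_B}\le6R\sqrt{S_AS_B}$. Finally, Cauchy--Schwarz gives
\[
|\Tr[D(\sqrt\sigma\otimes\sqrt\tau)K]|\le\norm{D(\sqrt\sigma\otimes\sqrt\tau)}_F\norm K_F=\norm D_{(\sigma,\tau)}\norm K_F .
\]
Adding the two estimates proves the lemma.
\end{proof}

We measure what the algorithm has learned by the potential
\[
\Lambda=\min_{V\in\VV}\norm V_{\Psi_t}^2\in[0,1].
\]

\begin{lemma}[A rejection raises the potential]\label{lem:reject}
The query made in a rejected trial increases $\Lambda$ by more than $\gamma$.
\end{lemma}

\begin{proof}
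Let $V$ and $V'$ minimize $\norm\cdot_{\Psi_t}$ over $\VV$ before and after the query, and put $D=V'-V$. Then $\op D\le2$. Since $V$ is the point of least norm in a convex set containing $V'$,
\[
\norm{V'}_{\Psi_t}^2\ge\norm V_{\Psi_t}^2+\norm D_{\Psi_t}^2 .
\]
It suffices to show that $\norm D_{\Psi_t}^2>\gamma$.

Both models agree with $U$ at $\Psi_t$, and $V'$ also agrees with $U$ at $\Theta$. The left side of~\eqref{eq:test} is therefore
\[
\mathcal E=h\langle F_D(\Theta-\Psi_t),\Theta-\Theta^+\rangle .
\]
By~\eqref{eq:pinsker}, $\norm{\Theta-\Psi_t}\le\sqrt2\,\delta$. By~\eqref{eq:stable},
\[
\norm{\Theta-\Theta^+}^2\le\mathcal E\le2\eta\norm{\Theta-\Psi_t}\,\norm{\Theta-\Theta^+},
\]
so $\norm{\Theta-\Theta^+}\le2\sqrt2\,\eta\delta$.

Expand $\mathcal E$ into two traces using~\eqref{eq:pairing}. Each trace pairs one player's change from $\Psi_t$ to $\Theta$ with the other player's change from $\Theta$ to $\Theta^+$. Apply Lemma~\ref{lem:interaction} to both traces. Each intermediate state lies within trace norm $\sqrt2\,\delta+2\sqrt2\,\eta\delta\le3\sqrt2\,\eta\delta$ of the corresponding component of $\Psi_t$. In both applications, then, $\norm{(\sigma,\tau)-\Psi_t}\le6\eta\delta$, and~\eqref{eq:weight} gives
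\[
\norm D_{(\sigma,\tau)}^2\le\norm D_{\Psi_t}^2+24\eta\delta=\norm D_{\Psi_t}^2+\gamma .
\]
The four relative entropies that appear add up to $\Delta$, so the two geometric means add up to at most $\Delta/2$. Using $\log R=16\eta$, we obtain
\[
\mathcal E\le\frac\Delta2\left(\frac12+6R\eta\sqrt{\norm D_{\Psi_t}^2+\gamma}\right).
\]
Rejection means that $\mathcal E>\Delta/2$. This forces $\Delta>0$ and $\norm D_{\Psi_t}^2+\gamma>(12R\eta)^{-2}=2\gamma$.
\end{proof}

\subsection{Proof of the upper bound}

\begin{theorem}[Upper bound]\label{thm:upper}
There is an absolute constant $C$ such that, for all $n\ge2$ and $0<\eps\le1/2$,
\[
\Qd(n,\eps)\le\frac{C\log n}{\eps\log(1/\eps)} .
\]
\end{theorem}

\begin{proof}
We may assume $\eps\le e^{-80}$, since for larger $\eps$ we can run the algorithm at accuracy $e^{-80}$ and enlarge $C$. By Lemma~\ref{lem:reject}, a round has at most $1/\gamma$ rejections, so every round ends.

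\paragraph{Step 1: Bound the gap.}
Consider the accepted trial of round $t$. Apply~\eqref{eq:three} to $\Theta^+$ with an arbitrary comparator $\Xi$, and to $\Theta$ with the comparator $\Theta^+$. Adding these two identities to~\eqref{eq:test} yields
\[
h_t\langle F_U(\Theta_t),\Theta_t-\Xi\rangle\le S(\Xi\|\Psi_t)-S(\Xi\|\Psi_{t+1})-\Delta_t/2 .
\]
Since $S(\Xi\|\Psi_0)\le2\log n$, summing over any initial segment of rounds gives
\begin{equation}\label{eq:regret}
\sum_th_t\langle F_U(\Theta_t),\Theta_t-\Xi\rangle+\frac12\sum_t\Delta_t\le2\log n .
\end{equation}
For $\Theta=(\alpha,\beta)$ and $\Xi=(\alpha',\beta')$, we have $\langle F_U(\Theta),\Theta-\Xi\rangle=f(\alpha,\beta')-f(\alpha',\beta)$. Maximizing over $\Xi$ shows that $G(\overline\Theta)\le2\log n/\sum_th_t$, which is at most $\eps$ when the algorithm stops. If instead $\Xi$ is an exact equilibrium, each term of the first sum in~\eqref{eq:regret} is nonnegative. Hence
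\begin{equation}\label{eq:movement}
\sum_t\Delta_t\le4\log n .
\end{equation}

\paragraph{Step 2: Count the rounds.}
The stopping rule permits at most $1+2\log n/(\eta\eps)$ rounds with $h_t=\eta$. Every other round has $\Delta_t\ge\delta^2$, so there are at most $4\log n/\delta^2$ of them by~\eqref{eq:movement}. From~\eqref{eq:params}, $\delta^{-2}=\O(\eps^{-4/5}\eta^6)=\O(1/(\eta\eps))$. The algorithm therefore stops after
\[
T=\O\!\left(\frac{\log n}{\eta\eps}\right)
\]
rounds.

\paragraph{Step 3: Count the rejections.}
By~\eqref{eq:pinsker},
\[
\norm{\Psi_{t+1}-\Psi_t}\le\norm{\Psi_{t+1}-\Theta_t}+\norm{\Theta_t-\Psi_t}\le2\sqrt{\Delta_t}.
\]
Cauchy--Schwarz and~\eqref{eq:movement} then give $\sum_t\norm{\Psi_{t+1}-\Psi_t}\le4\sqrt{T\log n}$.

A query never decreases $\Lambda$, and a rejection increases it by more than $\gamma$. Moving from $\Psi_t$ to $\Psi_{t+1}$ decreases it by at most $\norm{\Psi_{t+1}-\Psi_t}$, by~\eqref{eq:weight}. Since $\Lambda\in[0,1]$, the total number of rejections is at most
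\[
\frac{1+4\sqrt{T\log n}}\gamma=\O\big(\eps^{-9/10}\eta^{3/2}\log n\big)=\O\!\left(\frac{\log n}{\eta\eps}\right).
\]
The algorithm makes two queries per round and one more per rejection. Substituting $\eta=\log(1/\eps)/80$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Theorem~\ref{thm:upper}, and the randomized lower bound is Theorem~\ref{thm:rand}. For $n\ge\eps^{-3}$, the deterministic lower bound is Theorem~\ref{thm:det}. For $1/\eps\le n<\eps^{-3}$, we have $\log n/\log(1/\eps)<3$, so it follows from $\Qd\ge\Qr$ and Theorem~\ref{thm:rand}.
\end{proof}

\begin{remark}[Scope of the upper bound]
Theorem~\ref{thm:upper} counts gradient evaluations only. Between queries, the algorithm solves convex and convex--concave problems involving an explicit model of the observable, and it uses both players' gradients. We do not claim that it improves the running time of OMMWU.
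\end{remark}

\section{Conclusion and Discussion}

For $d\ge\log_2(1/\eps)$ qubits per player, the deterministic first-order complexity of quantum zero-sum games is $\Theta(d/(\eps\log(1/\eps)))$. The logarithm enters both bounds through coherence. In the lower bound, a chain of $1/\eps$ coherences occupies $\Theta(\log(1/\eps))$ qubits. In the upper bound, the only interactions that are not learned involve eigenvalue ratios above $\eps^{-1/5}$, and changing those coherences costs an extra factor of order $\log(1/\eps)$ in relative entropy. Eigenvector motion, which~\cite{SVX26} identified as an obstacle for particular dynamics, thus also makes quantum games polynomially harder than classical ones for every first-order algorithm.

Three questions remain open. First, when $d$ is much larger than $\log(1/\eps)$, we know only that the randomized complexity lies between $\Omega(1/\eps)$ and the deterministic value. The oracle of Section~\ref{sec:det} needs exact orthogonality to past queries, so it does not apply to random ones. Second, we do not determine the complexity for $n<1/\eps$, where the bound $n^2$ eventually takes over. Third, it would be useful to attain the optimal query bound with iterations as cheap as those of OMMWU.

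\end{document}
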